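\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\SG}{\mathsf{G}}
\newcommand{\FV}{\mathsf{V}}
\newcommand{\rsh}{r_{\mathrm{sh}}}
\newcommand{\rfr}{r_{\mathrm{fr}}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\title{When Do Recurring Sources Help? Sharp Count-Recovery Thresholds\\
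for Weighted Change Point Detection under Finite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Authorship in a mixed human--LLM document alternates among a few sources, and recurrent decoders exploit this by giving distant passages a common center.
We determine the exact first-order signal strength at which the number of changes becomes recoverable, with and without shared centers.
The scores have known reliability weights and martingale-difference noise that is either sub-Gaussian or only bounded in conditional variance.
The standardized minimum jump is bounded; for the second noise class, it either tends to zero or the weights are locally equidistributed.
Let jumps be at least $\kappa$, let passages have reliability mass at least $\Delta$ out of a total $\Delta e^L$, and allow $e^{\beta L}$ changes, where $0<\beta\le1$ and $L\to\infty$.
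For sub-Gaussian noise, the critical value of $\kappa^2\Delta/L$ is $2(1+\sqrt\beta)^2$ with two or three distinguishable sources of nonvanishing share.
It is $\max\{2(1+\sqrt\beta)^2,16\beta\}$ with unrestricted levels, and already with four sources if nonadjacent ones may be closer than $\kappa$.
Sharing two or three centers therefore helps exactly when $\beta>(9+4\sqrt2)/49\approx0.30$.
We also obtain both thresholds exactly under bounded variance.
They agree with the sub-Gaussian values for small jumps, and for equal weights their ratio tends to one as the jump grows.
A polynomial-time procedure attains every threshold without knowing $\kappa$, $\Delta$, or $\beta$.
It is given the noise class and, for the smaller threshold, the number of sources.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A co-written document can be segmented by scoring each sentence with a detector and locating shifts in the score level.
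\citet{li2026} weight the scores by their reliability.
\citet{tian2026} add a Huber profile loss and prove that the number of changes is recovered once the squared jump times the passage mass exceeds a large multiple of a logarithm.
They also propose a decoder that shares centers between nonadjacent passages.
It has no recovery guarantee, and both of their methods undercount when authorship alternates quickly.

This leaves open how short passages can be before every method fails, and how much recurrence moves that limit.
Rates cannot settle the matter.
As we show, sharing centers changes the required signal by a factor between one and two, so its entire effect lies in the leading constant.

We compute that constant for sub-Gaussian noise and for noise with only a variance bound.
Two errors determine it.
A short passage can be missed or invented inside a long one, and this can happen anywhere in the document.
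Two short neighbors can also be replaced by one passage at an intermediate level.
The second error is cheaper, but it matters only near other boundaries, and it needs an intermediate level to be available.
With two or three distinguishable sources there is no such level.
With four there can be, and the problem is then as hard as with unrestricted levels.
We prove that no other configuration is harder than these two.

The matching procedure returns the segmentation with the fewest changes that the data do not reject.
It uses explicit quadratic scores that attain the best error exponents possible under a variance bound.
It also tests a candidate more strictly near the candidate's own boundaries than elsewhere.
A matching argument shows that any undercount leaves evidence within two consecutive fitted passages, which permits dynamic programming.

The thresholds are asymptotic, and they assume known weights, martingale-difference noise, and the weight regularity of Assumption~\ref{ass:weights}.
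The expression $2(1+\sqrt\beta)^2$ is familiar from Gaussian support recovery and change detection \citep{genovese2012,jang2024}, the least favorable pair under a variance bound is due to \citet{nishiyama2020,nishiyama2021}, and minimizing the count over a confidence set follows \citet{frick2014}.
To our knowledge, the threshold for unrestricted levels is new even for i.i.d.\ Gaussian noise, as are the finite-variance thresholds and the transition between three and four sources.
Appendix~\ref{app:related} discusses related work and Appendix~\ref{app:proofs} contains all proofs.

\section{Robust Weighted Evidence Segmentation}
\label{sec:method}

We first construct scores that measure the evidence of one observation against a proposed level.
We then combine them over intervals in reliability coordinates.

\subsection{Noise classes, reliability, and paired scores}

We observe
\[
Y_i=\theta_i+w_i^{-1/2}\xi_i,\qquad i=1,\dots,N,
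\]
where the weights $w_i>0$ are known and the signal $\theta$ is deterministic.
Put $W(i)=\sum_{j\le i}w_j$, $W_N=W(N)$, and $w(I)=\sum_{i\in I}w_i$.
We identify a signal $\vartheta\in\R^N$ with the step function equal to $\vartheta_i$ on $(W(i-1),W(i)]$.
Its \emph{passages} are the maximal intervals on which it is constant, so the length of a passage is its reliability mass.
Its \emph{boundaries} are the points between passages, and $K(\vartheta)$ is their number.
The true signal has boundaries $t_1<\dots<t_K$.

\begin{definition}[Noise classes]
Let $(\xi_i)$ be adapted to a filtration $(\cF_i)$, with $\E[\xi_i\mid\cF_{i-1}]=0$.
The noise is in class $\FV$ if $\E[\xi_i^2\mid\cF_{i-1}]\le1$.
It is in class $\SG$ if $\E[e^{t\xi_i}\mid\cF_{i-1}]\le e^{t^2/2}$ for all $t\in\R$.
\end{definition}

The noise laws may be asymmetric and may vary with $i$.
For a standardized shift $u$, write $a=\operatorname{arsinh}(u/2)$.
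For $\alpha\in[0,1]$, define
\begin{equation}
E_\alpha(u)=\frac{\alpha(1-\alpha)u^2}{2}\quad\text{in class }\SG,
\qquad
E_\alpha(u)=\log\frac{\cosh a}{\cosh\{(2\alpha-1)a\}}\quad\text{in class }\FV.
\label{eq:E}
\end{equation}
In both classes $E_\alpha$ is even, nondecreasing in $|u|$, and at most $E_{1/2}(u)\le u^2/8$.
In class $\FV$ we have $E_{1/2}(u)=\frac12\log(1+u^2/4)$, so the contribution of a single score grows only logarithmically in its reliability.

For $u>0$ and $\alpha\in(0,1)$, the score in class $\SG$ is
$Q_{\alpha,u}(\xi)=\exp\{(1-\alpha)u\xi-(1-\alpha)^2u^2/2\}$.
In class $\FV$ it is the quadratic
\begin{equation}
Q_{\alpha,u}(\xi)=e^{E_\alpha(u)}\left\{e^{A}z^2+2\lambda z(1-z)+e^{-A}(1-z)^2\right\},
\label{eq:Q}
\end{equation}
where
\[
z=\frac{\xi+e^{-a}}{2\cosh a},\qquad
A=2(1-\alpha)a,\qquad
\lambda=\frac{\sinh(2\alpha a)}{\alpha\sinh(2a)}.
\]
Set $Q_{\alpha,0}=1$ and $Q_{\alpha,-u}(\xi)=Q_{\alpha,u}(-\xi)$.

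\begin{proposition}[Optimal paired scores]
\label{prop:scores}
In either class the following hold for every $u\in\R$.
\begin{enumerate}
\item[(i)] For $\alpha\in(0,1)$, $Q_{\alpha,u}>0$ and $\E[Q_{\alpha,u}(\xi_i)\mid\cF_{i-1}]\le1$.
\item[(ii)] If $\alpha\in(0,1)$, $uv\ge0$, and $|v|\ge|u|$, then
\[
Q_{\alpha,u}(\xi)^{\alpha}\,Q_{1-\alpha,-u}(\xi-v)^{1-\alpha}\ge e^{E_\alpha(u)}
\qquad\text{for all }\xi\in\R.
\]
\item[(iii)] There are laws $P,P'$ such that $\xi$ under $P$ and $\xi-u$ under $P'$ belong to the class, and $\int(\dd P)^\alpha(\dd P')^{1-\alpha}=e^{-E_\alpha(u)}$ for all $\alpha\in[0,1]$.
Under the law proportional to $(\dd P)^\alpha(\dd P')^{1-\alpha}$, the variance of $\log(\dd P'/\dd P)$ is at most $u^2$.
\end{enumerate}
\end{proposition}

Part (ii) says that no observation can look plausible under two separated levels at once.
Part (iii) shows, by H\"older's inequality, that its exponent cannot be improved.

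\subsection{Weighted-coordinate evidence and recurrent states}

For $0\le\ell\le\log_2N$, split $(0,W_N]$ into $2^\ell$ left-open \emph{cells} of length $h=W_N2^{-\ell}$.
Let $\omega(n)=1/\{n(n+1)\}$.
The evidence of a cell $J$ against a signal $\vartheta$ is
\begin{equation}
F_{\alpha,J}(\vartheta)=\sum_{g=-N}^{N}\frac{\omega(|g|+1)}{2}
\prod_{i:\,W(i)\in J}Q_{\alpha,\,g\sqrt{w_i/h}}\bigl\{\sqrt{w_i}(Y_i-\vartheta_i)\bigr\}.
\label{eq:F}
\end{equation}
The term $g=0$ gives $F_{\alpha,J}\ge1/4$.

The \emph{anchors} of $\vartheta$ are its boundaries together with $0$ and $W_N$.
Let $\mathcal R_{\ell,k}(\vartheta)$ be the collection of runs of $k$ consecutive level-$\ell$ cells contained in one passage of $\vartheta$.
For an anchor $\sigma$, let $R_{\ell,k}(\sigma)$ consist of the level-$\ell$ cells that lie in $[\sigma-kh,\sigma+kh]$ and inside a passage of $\vartheta$ adjoining $\sigma$.
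Define
\begin{equation}
\cE(\vartheta)=\sum_{\ell,k,\alpha}\frac{\nu_{\ell,k,\alpha}}{2}
\left[
\frac1{2^{\ell}}\sum_{R\in\mathcal R_{\ell,k}(\vartheta)}\prod_{J\in R}F_{\alpha,J}(\vartheta)
+\frac1{K(\vartheta)+2}\sum_{\sigma}\prod_{J\in R_{\ell,k}(\sigma)}F_{\alpha,J}(\vartheta)
\right].
\label{eq:evidence}
\end{equation}
Here $1\le k\le N$, the parameter $\alpha\in(0,1)$ ranges over reduced fractions with denominator $q\le N$, and $\nu_{\ell,k,\alpha}=\omega(\ell+1)\omega(k)\omega(q)/q$.
The first term pays for a search over the whole document.
The second pays only for a search over the candidate's anchors.

Fix an error level $\delta\in(0,1)$ and a declared number of sources $S$, with $S=\infty$ for unrestricted levels.
Candidate levels come from the finite set
\[
\Gamma=\bigcup_{i=1}^N\left\{y\in N^{-3}w_i^{-1/2}\mathbb Z:\ \sqrt{w_i}\,|y-Y_i|\le1+\sqrt{2N/\delta}\right\}.
\]
A signal is \emph{accepted} if it takes at most $S$ values, all in $\Gamma$, and $\cE(\vartheta)\le6/\delta$.
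Anchored Evidence Change Point detection (AECP) returns an accepted signal with the fewest boundaries, or a constant signal if none is accepted.
We write $\wh K$ for its count and $\wh t_1<\dots<\wh t_{\wh K}$ for its boundaries.

\begin{proposition}[Finite-sample validity and computation]
\label{prop:valid}
Let $\theta$ be any signal with at most $S$ values.
With probability at least $1-\delta$, some signal with at most $K$ boundaries is accepted, and hence $\wh K\le K$.
For fixed $S$ or $S=\infty$, AECP uses a number of arithmetic operations and elementary function evaluations that is polynomial in $N$ and $1/\delta$.
\end{proposition}

\section{Theoretical Guarantees}
\label{sec:theory}

We consider a sequence of problems with $N\to\infty$, in which the weights and the parameters $\kappa,\Delta,\bar K$ below may depend on $N$.

\begin{definition}[Signal classes]
The class $\Theta_\infty$ consists of the signals with at most $\bar K$ boundaries, jumps of size at least $\kappa$, and passages of mass at least $\Delta$.
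Fix $S\ge2$ and $\zeta\in(0,1)$.
The class $\Theta_S\subset\Theta_\infty$ consists of the signals with exactly $S$ values, called \emph{centers}, such that each center carries mass at least $\zeta W_N$ and any two differ by at least $\zeta\kappa$.
In $\Theta_S^{\mathrm{sep}}\subset\Theta_S$, any two centers differ by at least $\kappa$.
\end{definition}

The constant $\zeta$ may be arbitrarily small.
It ensures that all $S$ sources are present and distinguishable.

\begin{assumption}[Signal and density]
\label{ass:signal}
We have $L=\log(W_N/\Delta)\to\infty$, and
\[
\kappa^2\Delta/L\to r\in(0,\infty),\qquad (\log\bar K)/L\to\beta\in(0,1].
\]
\end{assumption}

\begin{assumption}[Reliability]
\label{ass:weights}
The quantity $\max_i\kappa^2w_i$ is bounded.
In class $\FV$ there is also a probability measure $G$ such that, for every $\varepsilon>0$, the measures $w(I)^{-1}\sum_{i\in I}w_i\,\delta_{\kappa\sqrt{w_i}}$ converge weakly to $G$, uniformly over index intervals with $w(I)\ge\varepsilon\Delta$.
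\end{assumption}

The second condition holds for arbitrary weights when $\max_i\kappa^2w_i\to0$, with $G$ the point mass at zero.
It also holds for fixed $\kappa$ and fixed periodic weights.
For $x\in[0,1]$, define the \emph{information profile}
\[
e_\alpha(x)=\frac{\alpha(1-\alpha)x^2}{2}\quad\text{in class }\SG,
\qquad
e_\alpha(x)=\int\frac{E_\alpha(xs)}{s^2}\,G(\dd s)\quad\text{in class }\FV.
\]
At $s=0$ the integrand is its limit $\alpha(1-\alpha)x^2/2$.
The thresholds for shared and free levels are
\begin{equation}
\rsh=\min_{0<\alpha<1}\frac{\alpha+(1-\alpha)\beta}{e_\alpha(1)},
\qquad
\rfr=\max\left\{\rsh,\frac{\beta}{B}\right\},
\qquad
B=\min_{0\le x\le1}\{e_{1/2}(x)+e_{1/2}(1-x)\}.
\label{eq:thresholds}
\end{equation}
The constant $B$ is the information cost of merging two adjacent levels into the best intermediate one.

A candidate can lose one boundary by shifting a long chain of others, without leaving any true boundary far from a fitted one.
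The next lemma shows that even such an error has a short witness.

\begin{lemma}[Two-passage witness]
\label{lem:witness}
Let $t_1<\dots<t_K$ have gaps at least $\Delta$, and let $\cT\subset\R$ be finite.
Suppose that the $t_j$ cannot be matched to distinct points of $\cT$ at distances less than $\Delta$.
Then one of the following holds for some $j$.
\begin{enumerate}
\item[(I)] The interval $(t_j-\Delta,t_j+\Delta)$ contains no point of $\cT$.
\item[(II)] There is $\sigma\in\cT$ such that $m=\sigma-t_j$ and $m'=t_{j+1}-\sigma$ lie in $(0,\Delta)$, and $\sigma$ is the only point of $\cT$ in $(t_j-m,\,t_{j+1}+m')$.
\end{enumerate}
\end{lemma}

In case (II), the two fitted passages adjoining $\sigma$ cover true boundaries with radii $m$ and $m'$, and $m+m'\ge\Delta$.
Together they pay the same merge cost as the single passage in case (I).
This is why \eqref{eq:evidence} multiplies the evidence from both sides of an anchor.

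\begin{theorem}[Count recovery and localization]
\label{thm:upper}
Let Assumptions~\ref{ass:signal} and~\ref{ass:weights} hold, and let $\log(1/\delta)=o(L)$.
Suppose that either
\begin{enumerate}
\item[(a)] $r>\rfr$, $\theta\in\Theta_\infty$, and the declared $S\le\infty$ is at least the number of values of $\theta$; or
\item[(b)] $r>\rsh$ and, for the declared $S$, either $S\le3$ and $\theta\in\Theta_S$, or $\theta\in\Theta_S^{\mathrm{sep}}$.
\end{enumerate}
Then, with probability at least $1-\delta-o(1)$, uniformly over these signals and over the noise class, AECP satisfies
\[
\wh K=K\qquad\text{and}\qquad|\wh t_j-t_j|<\Delta\quad\text{for all }j.
\]
\end{theorem}

\begin{theorem}[Matching impossibility]
\label{thm:lower}
Let Assumptions~\ref{ass:signal} and~\ref{ass:weights} hold, and let $\zeta$ be sufficiently small in terms of $S$ and the information profile.
Then
\[
\inf_{\wt K}\ \sup_{\theta\in\Theta}\ \sup_{\text{noise}}\ \Pp(\wt K\ne K)\to1,
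\]
where the infimum is over all estimators, in each of the following cases:
\begin{enumerate}
\item[(a)] $r<\rfr$ and $\Theta=\Theta_S$ with $S\ge4$;
\item[(b)] $r<\rsh$ and $\Theta=\Theta_S^{\mathrm{sep}}$ with $S\ge2$.
\end{enumerate}
This remains true if the set of centers is revealed and the noise is independent.
In class $\SG$ the noise may be taken i.i.d.\ standard normal.
\end{theorem}

The classes are nested, so the two theorems locate the threshold for each of them.
The minimax probability of a wrong count drops from one to zero at $\rsh$ for $\Theta_2$, $\Theta_3$, and every $\Theta_S^{\mathrm{sep}}$.
It drops at $\rfr$ for $\Theta_4,\Theta_5,\dots$ and $\Theta_\infty$.

\begin{corollary}[The value of recurrence]
\label{cor:value}
For each information profile there is $\beta_c\in(0,1)$ such that $\rfr>\rsh$ if and only if $\beta>\beta_c$.
Moreover,
\[
1\le\frac{\rfr}{\rsh}\le\frac{e_{1/2}(1)}{B}\le2,
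\]
and the middle inequality is an equality at $\beta=1$.
\end{corollary}

\section{Explicit Thresholds}
\label{sec:explicit}

\subsection{Sub-Gaussian scores and small jumps}

The profile is quadratic in class $\SG$, and also in class $\FV$ when $\max_i\kappa^2w_i\to0$.
Then $B=1/16$, and minimizing $2\{1/(1-\alpha)+\beta/\alpha\}$ gives
\[
\rsh=2(1+\sqrt\beta)^2,\qquad
\rfr=\max\{2(1+\sqrt\beta)^2,\,16\beta\},\qquad
\beta_c=\frac{9+4\sqrt2}{49}.
\]
For small jumps, heavy tails therefore cost nothing even in the leading constant.
Shared centers give no first-order gain when changes are sparse, and they halve the required passage mass at $\beta=1$.

\subsection{Fixed jumps under finite variance}

Let $w_i\equiv1$ and fix $\kappa$, so that $L\sim\log N$.
The identity $(1+x^2/4)(1+y^2/4)=(1-xy/4)^2+(x+y)^2/4$, applied with $x+y=\kappa$, gives
\[
\kappa^2e_{1/2}(1)=\tfrac12\log(1+\kappa^2/4),
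\qquad
\kappa^2B=
\begin{cases}
\log(1+\kappa^2/16),&\kappa\le4,\\
\log(\kappa/2),&\kappa\ge4.
\end{cases}
\]
Up to $\kappa=4$, the hardest merged level is the midpoint.
For larger jumps it moves toward one of the two true levels, and the other passage is explained as a run of outliers.
Sharing centers does not exclude that explanation, and $e_{1/2}(1)/B\to1$ as $\kappa\to\infty$.
Table~\ref{tab:values} evaluates the formulas.

\begin{table}[h]
\centering
\caption{Critical passage length divided by $\log N$, for unit weights and $\beta=1$. Entries are evaluations of \eqref{eq:thresholds}.}
\label{tab:values}
\begin{tabular}{llrrrr}
\toprule
Noise & Levels & $\kappa=1$ & $\kappa=2$ & $\kappa=4$ & $\kappa=8$\\
\midrule
Sub-Gaussian & shared & 8 & 2 & 0.5 & 0.125\\
Sub-Gaussian & free & 16 & 4 & 1 & 0.25\\
Finite variance & shared & 8.96 & 2.89 & 1.24 & 0.706\\
Finite variance & free & 16.49 & 4.48 & 1.44 & 0.721\\
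\bottomrule
\end{tabular}
\end{table}

\section{Discussion and Conclusion}

Recurrence helps count recovery by removing intermediate levels.
The gain requires dense changes, is at most a factor of two, and disappears for four sources unless their positions are further restricted.
Below $\rsh$, no decoder recovers the count uniformly over the class, whatever loss, weight cap, or transition penalty it uses.
This applies to both procedures of \citet{tian2026}, although we do not determine their own thresholds.

Our model differs from theirs.
Levels are conditional means rather than Huber locations, and the weights must give valid variance bounds.
Martingale differences allow dependent volatility but not serial correlation.
The finite-variance lower bound uses skewed noise whose law varies with position, so additional noise assumptions could lower that threshold.
Finally, the results are first-order limits, and the polynomial running time of AECP has high degree.
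We make no claim about its performance on short documents.

\section*{Ethics Statement}
The results concern an idealized score model and do not validate any detector as evidence about a particular writer.

\section*{Reproducibility Statement}
No data or simulations are used. Every number follows from the displayed formulas.

\section*{AI Usage Statement}
The results and text were produced by an AI system. The proofs have not been machine-checked.

\begin{thebibliography}{99}\small

\bibitem[Agrawal et~al.(2021)]{agrawal2021}
S.~Agrawal, S.~Juneja, and W.~M. Koolen. Regret minimization in heavy-tailed bandits. In \emph{Conference on Learning Theory}, 2021.

\bibitem[Bemporad et~al.(2018)]{bemporad2018}
A.~Bemporad, V.~Breschi, D.~Piga, and S.~Boyd. Fitting jump models. \emph{Automatica}, 96:11--21, 2018.

\bibitem[Catoni(2012)]{catoni2012}
O.~Catoni. Challenging the empirical mean and empirical variance: A deviation study. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 48(4):1148--1185, 2012.

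\bibitem[Chan and Walther(2013)]{chan2013}
H.~P. Chan and G.~Walther. Detection with the scan and the average likelihood ratio. \emph{Statistica Sinica}, 23:409--428, 2013.

\bibitem[Cho and Kirch(2022)]{cho2022}
H.~Cho and C.~Kirch. Two-stage data segmentation permitting multiscale change points, heavy tails and dependence. \emph{Annals of the Institute of Statistical Mathematics}, 74(4):653--684, 2022.

\bibitem[Davis and Walther(2026)]{davis2026}
L.~Davis and G.~Walther. An optimal false discovery rate controlling procedure for changepoint detection. arXiv:2608.00219, 2026.

\bibitem[Frick et~al.(2014)]{frick2014}
K.~Frick, A.~Munk, and H.~Sieling. Multiscale change point inference. \emph{Journal of the Royal Statistical Society: Series B}, 76(3):495--580, 2014.

\bibitem[Genovese et~al.(2012)]{genovese2012}
C.~R. Genovese, J.~Jin, L.~Wasserman, and Z.~Yao. A comparison of the lasso and marginal regression. \emph{Journal of Machine Learning Research}, 13:2107--2143, 2012.

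\bibitem[Gionis and Mannila(2003)]{gionis2003}
A.~Gionis and H.~Mannila. Finding recurrent sources in sequences. In \emph{RECOMB}, 2003.

\bibitem[Goldenshluger et~al.(2015)]{goldenshluger2015}
A.~Goldenshluger, A.~Juditsky, and A.~Nemirovski. Hypothesis testing by convex optimization. \emph{Electronic Journal of Statistics}, 9(2):1645--1712, 2015.

\bibitem[Jang and Walther(2024)]{jang2024}
J.~Jang and G.~Walther. Fast and optimal changepoint detection and localization using Bonferroni triplets. arXiv preprint, 2024.

\bibitem[Kaddouri and Ndaoud(2026)]{kaddouri2026}
I.~Kaddouri and M.~Ndaoud. Sharp and adaptive cluster recovery in slowly mixing Gaussian hidden Markov models. arXiv:2610.09123, 2026.

\bibitem[Li et~al.(2026)]{li2026}
M.~Li, J.~Zhu, J.~Li, and C.~Shi. Segmenting human--LLM co-authored text via change point detection. arXiv:2605.03723, 2026.

\bibitem[Nishiyama(2020)]{nishiyama2020}
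T.~Nishiyama. A tight lower bound for the Hellinger distance with given means and variances. arXiv preprint, 2020.

\bibitem[Nishiyama(2021)]{nishiyama2021}
T.~Nishiyama. Tight lower bounds for $\alpha$-divergences under moment constraints and relations between different $\alpha$. arXiv preprint, 2021.

\bibitem[Tang et~al.(2026)]{tang2026}
E.~Y.~N. Tang, Y.~Chen, M.~Li, and Y.~Yu. Online change point detection under heavy-tailedness and contamination. arXiv:2606.09737, 2026.

\bibitem[Tian et~al.(2026)]{tian2026}
W.~Tian, Z.~Li, Y.~Li, R.~Zhang, Y.~Peng, and F.~Zhuang. Beyond sub-Gaussian detector scores: Robust weighted profile-loss change point detection for human-LLM text segmentation. arXiv:2609.36888, 2026.

\bibitem[Verzelen et~al.(2023)]{verzelen2023}
N.~Verzelen, M.~Fromont, M.~Lerasle, and P.~Reynaud-Bouret. Optimal change-point detection and localization. \emph{Annals of Statistics}, 51(4):1586--1610, 2023.

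\bibitem[Wang et~al.(2020)]{wang2020}
D.~Wang, Y.~Yu, and A.~Rinaldo. Univariate mean change point detection: Penalization, CUSUM and optimality. \emph{Electronic Journal of Statistics}, 14(1):1917--1961, 2020.

\end{thebibliography}

\appendix

\section{Related Work}
\label{app:related}

\paragraph{Weighted segmentation and recurring sources.}
\citet{li2026} prove count recovery for sub-Gaussian scores when $\kappa^2\Delta\ge C\log(N/\delta)$, and they give a localization lower bound.
\citet{tian2026} treat Huber locations under mixing, with capped weights and a restriction to small jumps.
Reliability coordinates come from these papers, and the question of shared centers comes from the second.
Neither identifies the leading constant.
Objectives with recurring levels go back at least to \citet{gionis2003} and include the jump models of \citet{bemporad2018}.
\citet{kaddouri2026} study label recovery in Gaussian hidden Markov models, where the state sequence is random.

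\paragraph{Change points and sharp constants.}
The logarithmic order of the recovery condition is established by \citet{frick2014}, \citet{wang2020}, and \citet{verzelen2023}.
For one Gaussian bump, \citet{chan2013} show that averaging likelihood ratios is optimal, and the first term of \eqref{eq:evidence} follows that idea.
The closest sharp results are those of \citet{jang2024} and \citet{davis2026}, who obtain optimal detection constants in terms of the energy of each change.
A change between two passages of mass $\Delta$ has squared energy $\kappa^2\Delta/2$.
The requirement that every energy exceed $\sqrt{2L}+\sqrt{2\log\bar K}$ thus reads $r>4(1+\sqrt\beta)^2$ on our class.
Our Gaussian threshold for the exact count is smaller for every $\beta<1$, by a factor of two when $\beta\le\beta_c$.
There is no conflict with optimality over energy classes, which contain more signals.

\paragraph{Testing under moment constraints.}
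Heavy-tailed change point methods include \citet{cho2022} and, for online detection, \citet{tang2026}.
Products of quadratic scores appear in \citet{catoni2012}, and their mixtures appear in \citet{agrawal2021}.
\citet{nishiyama2020,nishiyama2021} shows that two-point laws minimize the relevant divergences for given means and variances, so the value \eqref{eq:E} is known.
Duality between closest pairs and optimal tests is also classical; see \citet{goldenshluger2015}.
Proposition~\ref{prop:scores} gives the dual scores explicitly, in the pointwise form that the segmentation proof needs.

\section{Theoretical Proofs}
\label{app:proofs}

\subsection{Paired Scores and Finite-Sample Validity}

\begin{proof}[Proof of Proposition~\ref{prop:scores}]
The case $u=0$ is trivial, and by reflection we may assume $u>0$.
In class $\SG$, (i) is the definition of the class.
The logarithm of the left side of (ii) is $\alpha(1-\alpha)(uv-u^2/2)\ge E_\alpha(u)$, and (iii) holds for $N(0,1)$ and $N(u,1)$.
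We turn to class $\FV$.

(i) Write $f(z)$ for the expression in braces in \eqref{eq:Q}.
Strict convexity of $\sinh$ on $(0,\infty)$ gives $0<\lambda<1$.
Hence $f$ is a positive definite form in $(z,1-z)$, so $f>0$.
Also
\[
f(z)=e^Az+e^{-A}(1-z)+2(\cosh A-\lambda)\,z(z-1),
\qquad
z(z-1)=\frac{\xi^2-u\xi-1}{4\cosh^2a}.
\]
The last term of $f$ has nonpositive conditional mean.
Since $z$ has conditional mean $e^{-a}/(2\cosh a)$, the other two terms together have mean $\cosh(A-a)/\cosh a=e^{-E_\alpha(u)}$.
This proves (i), with equality when the conditional variance is one.

(ii) Replacing $\xi$ by $u-\xi$ turns $z$ into $1-z$.
Therefore $Q_{1-\alpha,-u}(\xi-u)=e^{E_\alpha(u)}\wt f(z)$, where
\[
\wt f(z)=e^{-\wt A}z^2+2\wt\lambda z(1-z)+e^{\wt A}(1-z)^2,
\qquad
\wt A=2\alpha a,\qquad
\wt\lambda=\frac{\sinh A}{(1-\alpha)\sinh(2a)}.
\]
Put $H=\alpha\log f+(1-\alpha)\log\wt f$.
Since $\alpha A=(1-\alpha)\wt A$, we have $H(0)=H(1)=0$.
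Since $A+\wt A=2a$,
\[
\frac{H'(1)}2=1-\frac{e^{-A}\sinh\wt A+e^{\wt A}\sinh A}{\sinh(2a)}=0,
\qquad
\frac{H'(0)}2=\frac{e^{A}\sinh\wt A+e^{-\wt A}\sinh A}{\sinh(2a)}-1=0.
\]
Rolle's theorem gives a third zero of $H'$ in $(0,1)$.
The function $f\wt fH'$ is a cubic with positive leading coefficient, so these are its only zeros and its successive signs are $-,+,-,+$.
Thus $H\ge0$ on $\R$, which is (ii) for $v=u$.

For $v>u$ we need $f(z_1)^\alpha\wt f(z_2)^{1-\alpha}\ge1$, where $z_1=z$ and $z_2=z-(v-u)/(2\cosh a)<z_1$.
The convex quadratic $f$ has $f(1)>f(0)$, so it increases on $[1/2,\infty)$.
Likewise $\wt f$ decreases on $(-\infty,1/2]$.
Let $z'$ be the point of $[z_2,z_1]$ nearest to $1/2$.
Then $f(z_1)\ge f(z')$ and $\wt f(z_2)\ge\wt f(z')$, and $H(z')\ge0$ completes the proof of (ii).

(iii) Let $P$ give probabilities $e^{-a}/(2\cosh a)$ and $e^{a}/(2\cosh a)$ to the points $e^a$ and $-e^{-a}$, and let $P'$ exchange these probabilities.
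The means are $0$ and $u$, and both variances are one.
The integral equals $\cosh\{(2\alpha-1)a\}/\cosh a$.
The log likelihood ratio takes the values $\pm2a$, and $2a\le u$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:valid}]
For each value $\mu$ of $\theta$, choose an index $i$ of largest weight with $\theta_i=\mu$, and round $\mu$ to the nearest point of $N^{-3}w_i^{-1/2}\mathbb Z$.
This gives a deterministic signal $\theta^\circ$ with at most $K$ boundaries and at most $S$ values.
It satisfies $\sqrt{w_i}|\theta_i-\theta_i^\circ|\le N^{-3}/2$ for every $i$.
Both noise classes have $\E\xi_i^2\le1$.
By Chebyshev's inequality, $\max_i|\xi_i|\le\sqrt{2N/\delta}$ with probability at least $1-\delta/2$, and then all values of $\theta^\circ$ lie in $\Gamma$.

For $|t|\le N^{-3}/2$, every score in \eqref{eq:F} satisfies $\E[Q(\xi_i+t)\mid\cF_{i-1}]\le e^{1/N}$.
In class $\SG$ this follows from the bound $e^{|ut|}$ and $|u|\le N^{3/2}$.
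In class $\FV$, write $Q=c_0+c_1\xi+c_2\xi^2$.
The equality case of Proposition~\ref{prop:scores}(i) gives $c_0+c_2=1$, and positivity gives $c_0,c_2\ge0$ and $|c_1|\le2\sqrt{c_0c_2}\le1$.
The conditional mean is therefore at most $1+|t|+t^2$.

The statistic $\cE(\theta^\circ)$ is a combination of products of scores over distinct indices, with deterministic nonnegative coefficients that sum to at most one.
Iterated conditioning gives $\E\,\cE(\theta^\circ)\le e$.
Markov's inequality gives $\Pp\{\cE(\theta^\circ)>6/\delta\}\le\delta/2$, which proves the first claim.

For a fixed value of $K(\vartheta)$, \eqref{eq:evidence} is a sum of terms that each depend on at most two consecutive passages and their levels.
Minimizing it is a shortest-path problem whose nodes record the rank of a passage, its endpoints, and its level.
The set $\Gamma$ has polynomial size.
We solve this problem for each count and, when $S$ is finite, for each subset of $\Gamma$ with at most $S$ elements.
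\end{proof}

\subsection{Boundary Geometry and Exact-Recovery Proof}

\begin{proof}[Proof of Lemma~\ref{lem:witness}]
By Hall's theorem, some family of the intervals $(t_j-\Delta,t_j+\Delta)$ contains fewer points of $\cT$ in its union than it has members.
The same is true for one connected component of that union.
Thus there are $p\le q$ such that $(t_p-\Delta,t_q+\Delta)$ contains at most $q-p$ points of $\cT$.
Choose such a pair with $q-p$ minimal.
If $p=q$, then (I) holds.

Otherwise, for $p\le j<q$, minimality gives at least $j-p+1$ points in $(t_p-\Delta,t_j+\Delta)$ and at least $q-j$ points in $(t_{j+1}-\Delta,t_q+\Delta)$.
So the whole interval contains exactly $q-p$ points $\sigma_p<\dots<\sigma_{q-1}$, and
\[
t_j\le t_{j+1}-\Delta<\sigma_j<t_j+\Delta\le t_{j+1}.
\]
Put $\sigma_{p-1}=t_p-\Delta$ and $\sigma_q=t_q+\Delta$.
For $p\le j\le q$, let $u_j=t_j-\sigma_{j-1}$ and $v_j=\sigma_j-t_j$.
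Then $u_p>v_p$ and $u_q<v_q$.
Hence some $j\in[p,q)$ has $u_j\ge v_j$ and $u_{j+1}\le v_{j+1}$.
With $\sigma=\sigma_j$, $m=v_j$, and $m'=u_{j+1}$, the interval in (II) is contained in $(\sigma_{j-1},\sigma_{j+1})$.
\end{proof}

Both theorems use the following consequence of Assumption~\ref{ass:weights}.
For fixed $\varepsilon>0$,
\begin{equation}
\sum_{i\in I}E_\alpha(x\kappa\sqrt{w_i})=\kappa^2w(I)\{e_\alpha(x)+o(1)\},
\label{eq:sum}
\end{equation}
uniformly in $\alpha,x\in[0,1]$ and in intervals with $w(I)\ge\varepsilon\Delta$.
This is exact in class $\SG$.
In class $\FV$, the map $(\alpha,x,s)\mapsto E_\alpha(xs)/s^2$ is continuous on the relevant compact set.
The integrands are therefore bounded and equicontinuous in $s$, and weak convergence is uniform over such a family.
We also use $\max_iw_i=o(\Delta)$, which holds because $\kappa^2\Delta\to\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
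All error terms are uniform over the signals and noise laws in the statement.

\emph{Step 1: constants.}
In both cases $r>\rsh$.
Choose a rational $\alpha\in(0,1)$ and $\eta\in(0,1)$ such that $re_\alpha(1-\eta)>\alpha+(1-\alpha)\beta$.
In case (a), put $b=B$.
In case (b), require also $\eta<\zeta/2$ and put $b=e_{1/2}(1-\eta)$.
Then $rb>\beta$; in case (b) this uses $e_{1/2}\ge e_\alpha$ and $\beta\le1$.
Choose an integer $D\ge3$ and $\varepsilon\in(0,1/4)$, with $\varepsilon<\zeta/4$ in case (b), such that
\begin{equation}
r(b-\varepsilon)>\beta,\qquad
rD\,e_{1/2}(\eta)>2,\qquad
r(1-2\varepsilon)e_\alpha(1-\eta)>\alpha+(1-\alpha)\beta.
\label{eq:constants}
\end{equation}
From now on, cells are taken at the level $\ell$ with $h\in(\varepsilon\Delta/2,\varepsilon\Delta]$.
This level is eventually available, since $h\ge\max_iw_i\ge W_N/N$.
It satisfies $2^\ell\asymp e^L$.
Below, $\gamma$ denotes either $\alpha$ or $1/2$.

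\emph{Step 2: evidence bounds.}
For each fixed set $\cJ$ of cells, $\prod_{J\in\cJ}F_{1-\gamma,J}(\theta)$ has mean at most one.
There are $O(\bar K)$ sets of cells that lie within distance $(D+1)\Delta$ of a single true boundary.
By Markov's inequality at level $\bar KL$, with probability $1-O(1/L)$ all these sets satisfy
\begin{equation}
\sum_{J\in\cJ}\log F_{1-\gamma,J}(\theta)\le\beta L+o(L).
\label{eq:true}
\end{equation}
The expected fraction of cells with $F_{1/2,J}(\theta)>L$ is at most $1/L$.
With probability $1-o(1)$, that fraction is therefore at most $L^{-1/2}$.

Work on these two events and on the event of Proposition~\ref{prop:valid}.
The output $\vartheta$ is then accepted and has $K(\vartheta)\le K$.
Every term of \eqref{eq:evidence} is at most $6/\delta$.
For bounded $k$ we have $\nu_{\ell,k,\gamma}\gtrsim L^{-2}$, and dropping a cell increases a product by a factor of at most four.
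It follows that
\begin{equation}
\sum_{J\in\cJ}\log F_{\gamma,J}(\vartheta)\le\beta L+o(L)
\label{eq:near}
\end{equation}
whenever the cells lie within $(D+1)\Delta$ of an anchor of $\vartheta$, each inside a passage adjoining that anchor.
Similarly,
\begin{equation}
\sum_{J\in\cJ}\log F_{\gamma,J}(\vartheta)\le L+o(L)
\label{eq:far}
\end{equation}
whenever the cells lie in an interval of length $D\Delta$ inside one passage of $\vartheta$.
Taking $k=1$ also gives
\begin{equation}
2^{-\ell}\sum_{J\text{ inside a passage of }\vartheta}F_{1/2,J}(\vartheta)\le e^{o(L)}.
\label{eq:pooled}
\end{equation}

\emph{Step 3: one cell.}
Call a cell \emph{pure} if both signals are constant on it.
On such a cell, put $v=\theta-\vartheta$ and $x_J=\min\{|v|/\kappa,1\}$.
Let $g=\operatorname{sign}(v)\lfloor x_J\kappa\sqrt h\rfloor$.
Then $|g|=O(\sqrt L)$, so $|g|\le N$ and its weight in \eqref{eq:F} is $\gtrsim1/L$.
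Keep only the term $g$ in $F_{\gamma,J}(\vartheta)$ and the term $-g$ in $F_{1-\gamma,J}(\theta)$.
Apply Proposition~\ref{prop:scores}(ii) to each observation, with $\xi=\sqrt{w_i}(Y_i-\vartheta_i)$ and shift $\sqrt{w_i}\,v$.
The observations in the cell have mass $h+o(h)$, and $|g|/(\kappa\sqrt h)=x_J-o(1)$.
Hence \eqref{eq:sum} gives
\begin{equation}
\gamma\log F_{\gamma,J}(\vartheta)+(1-\gamma)\log F_{1-\gamma,J}(\theta)\ge\kappa^2h\,e_\gamma(x_J)-o(L).
\label{eq:cell}
\end{equation}

\emph{Step 4: the cost of covering a true boundary.}
Let $\mu,\mu'$ be the levels on the two sides of a true boundary, and let $y$ be any value of $\vartheta$.
Put $x=\min\{|y-\mu|/\kappa,1\}$ and $x'=\min\{|y-\mu'|/\kappa,1\}$.
We claim that
\begin{equation}
e_{1/2}(x)+e_{1/2}(x')\ge b.
\label{eq:pair}
\end{equation}
In case (a) this follows from $x+x'\ge1$ and monotonicity.

In case (b), we first show that every center is within $\eta\kappa$ of a value of $\vartheta$.
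At most $2K\le2W_N/\Delta$ cells are impure, and their total length is at most $2\varepsilon W_N<\zeta W_N/2$.
For each center, at least a fraction $\zeta/2-o(1)$ of all cells are therefore pure, carry that center, and have $F_{1/2,J}(\theta)\le L$.
If no value of $\vartheta$ were within $\eta\kappa$ of the center, \eqref{eq:cell} would give $F_{1/2,J}(\vartheta)\ge e^{cL}$ on all these cells, for a fixed $c>0$.
This contradicts \eqref{eq:pooled}.

The $S$ centers are more than $2\eta\kappa$ apart, and $\vartheta$ has at most $S$ values.
So $y$ is within $\eta\kappa$ of some center $\mu''$.
This center differs by at least $\kappa$ from one of $\mu,\mu'$.
That is immediate if $\mu''\in\{\mu,\mu'\}$ or $\theta\in\Theta_S^{\mathrm{sep}}$.
Otherwise $S=3$, and a passage at level $\mu''$ must adjoin a passage at level $\mu$ or $\mu'$.
Thus $\max\{x,x'\}\ge1-\eta$, which proves \eqref{eq:pair}.

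\emph{Step 5: excluding the witnesses.}
Suppose that the true boundaries cannot be matched to distinct boundaries of $\vartheta$ at distances less than $\Delta$, and apply Lemma~\ref{lem:witness}.
Any left-open, right-closed interval of length $m$ contains cells of total length at least $m-2h$.
Each sum below involves a bounded number of cells.

In case (II) of the lemma, both signals are constant on each of
\[
(t_j-m,t_j],\qquad(t_j,\sigma],\qquad(\sigma,t_{j+1}],\qquad(t_{j+1},t_{j+1}+m'].
\]
The first two intervals have length $m$ and lie in the passage of $\vartheta$ ending at $\sigma$.
The last two have length $m'$ and lie in the passage starting at $\sigma$.
Sum \eqref{eq:cell} with $\gamma=1/2$ over the cells inside these four intervals.
By \eqref{eq:true} and \eqref{eq:near}, the left side is at most $\beta L+o(L)$.
By \eqref{eq:pair} and $e_{1/2}\le1/8$, the right side is at least
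\[
\kappa^2\{(m+m')b-h\}-o(L)\ge r(b-\varepsilon)L-o(L).
\]
This contradicts the first inequality in \eqref{eq:constants}.

In case (I), the interval $(t_j-\Delta,t_j+\Delta]$ lies in one passage of $\vartheta$, with some level $y$.
If that passage ends at or before $t_j+D\Delta$, its right end is an anchor to which \eqref{eq:near} applies.
The preceding argument, used on $(t_j-\Delta,t_j]$ and $(t_j,t_j+\Delta]$, then gives the same contradiction.
We may therefore assume that $\vartheta=y$ on $(t_j-\Delta,t_j+D\Delta]$.

Suppose first that $|\theta-y|\ge\eta\kappa$ throughout $(t_j,t_j+D\Delta]$.
At most $D$ true passages meet this interval, so its pure cells have total length at least $D\Delta-2Dh\ge D\Delta/2$.
Summing \eqref{eq:cell} with $\gamma=1/2$, and using \eqref{eq:true} and \eqref{eq:far}, gives
$(1+\beta)/2\ge rDe_{1/2}(\eta)/2-o(1)$.
This contradicts the second inequality in \eqref{eq:constants}.

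Otherwise, some true passage meeting that interval has its level within $\eta\kappa$ of $y$.
Its left end is a true boundary $t_k\in[t_j,t_j+D\Delta)$.
On $(t_k-\Delta,t_k]$, the signal $\theta$ is constant, $\vartheta=y$, and $|\theta-y|\ge(1-\eta)\kappa$.
Summing \eqref{eq:cell} there with $\gamma=\alpha$, and using \eqref{eq:true} and \eqref{eq:far}, gives
\[
\alpha+(1-\alpha)\beta\ge r(1-2\varepsilon)e_\alpha(1-\eta)-o(1).
\]
This contradicts the third inequality in \eqref{eq:constants}.

The matching therefore exists.
Since $\wh K\le K$, we have $\wh K=K$.
Uncrossing two matched pairs on a line does not increase their largest distance, so the ordered matching also has all distances less than $\Delta$.
\end{proof}

\subsection{Lower Bounds and Threshold Comparison}

Local errors could cancel in the total count.
The next lemma shows that the count is nevertheless unrecoverable when many sites are ambiguous.

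\begin{lemma}[Many ambiguous sites]
\label{lem:sites}
Let $Z_1,\dots,Z_n$ be i.i.d.\ Bernoulli$(p)$ with $0<p<1$.
Given these bits, observe independent data, where site $j$ has law $P_j$ if $Z_j=0$ and an equivalent law $P_j'$ if $Z_j=1$.
Put
\[
\psi_j(\alpha)=\log\int\{(1-p)\,\dd P_j\}^\alpha(p\,\dd P_j')^{1-\alpha}.
\]
Suppose that, for all $j$ and $\alpha\in[0,1]$, $\log(\dd P_j'/\dd P_j)$ has variance at most $V$ under the law proportional to this integrand.
If $\sum_j\exp\{\min_{[0,1]}\psi_j-2\sqrt V\}\to\infty$, then the largest probability with which an estimator can equal $\sum_jZ_j$ tends to zero.
\end{lemma}

\begin{proof}
Fix a site, let $\alpha$ minimize $\psi_j$ on $[0,1]$, and let $R$ be the corresponding tilted law.
With $X=\log[p\,\dd P_j'/\{(1-p)\,\dd P_j\}]$,
\[
\pi_j:=\int\min\{(1-p)\,\dd P_j,\ p\,\dd P_j'\}
=e^{\psi_j(\alpha)}\,\E_R\min\{e^{-(1-\alpha)X},e^{\alpha X}\}.
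\]
We have $\psi_j'(\alpha)=-\E_RX$.
Hence $\E_RX=0$ if $0<\alpha<1$, $\E_RX\le0$ if $\alpha=0$, and $\E_RX\ge0$ if $\alpha=1$.
In each case the minimum is at least $e^{-2\sqrt V}$ on the event $|X-\E_RX|\le2\sqrt V$, which has $R$-probability at least $3/4$.
Thus $\sum_j\pi_j\to\infty$.

Given the data, the bits are independent, with posterior probabilities $p_j$.
The variables $\min(p_j,1-p_j)$ are independent, lie in $[0,1]$, and have means $\pi_j$.
Their sum tends to infinity in probability by Chebyshev's inequality, and so does $T=\sum_jp_j(1-p_j)$.
Fourier inversion bounds every posterior point mass of $\sum_jZ_j$ by
$(2\pi)^{-1}\int_{-\pi}^{\pi}e^{-T(1-\cos t)}\,\dd t$.
This bound is at most one and tends to zero in probability, so its mean tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Cut the indices greedily into blocks of mass in $[\Delta,\Delta+\max_iw_i)$, and attach any remainder to the last block.
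There are $(1+o(1))e^L$ blocks.
In each construction below, an observation in a site has two possible means.
We give it the two laws of Proposition~\ref{prop:scores}(iii), shifted and scaled accordingly, independently across observations.
Outside the sites the noise is independent standard normal.
For every choice of bits, the resulting noise is independent and belongs to the class.
Lemma~\ref{lem:sites} applies with $V=O(\kappa^2\Delta)=O(L)$.

\emph{Isolated passages.}
Let $r<\rsh$ and $\zeta\le1/(3S)$.
Divide the first half of the blocks into $S-1$ nearly equal passages with levels $(S-1)\kappa,\dots,\kappa$.
In the second half, make every other block a site, excluding the first and the last block.
A site has level $\kappa Z_j$, and the other blocks of that half have level zero.
There are $n\asymp e^L$ sites, and $K=S-1+2\sum_jZ_j$.

Take $p=\min\{\bar K,n\}/(4n)=e^{(\beta-1+o(1))L}$.
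Then $K\le\bar K$ with probability tending to one, and in that case the signal belongs to $\Theta_S^{\mathrm{sep}}$.
By \eqref{eq:sum},
\[
\log n+\psi_j(\alpha)=L\{\alpha+(1-\alpha)\beta-re_\alpha(1)+o(1)\}
\]
uniformly in $j$ and $\alpha$.
The limit in braces is continuous and positive on $[0,1]$, because $r<\rsh$ and $\beta>0$.
By Lemma~\ref{lem:sites}, the Bayes probability of a correct count tends to zero.
Conditioning the prior on the class changes this probability by $o(1)$.
This proves (b), and it proves (a) when $r<\rsh$.

\emph{Merged neighbors.}
It remains to treat $S\ge4$ and $rB<\beta$.
Let $x$ attain the minimum defining $B$.
We have $e_{1/2}(t)\le t^2/8$ and $e_{1/2}'(1)>0$.
Hence $B<e_{1/2}(1)$ and $0<x<1$.
Let $\zeta\le\min\{1/(3S),x,1-x\}$.

Divide the first half of the blocks into $S$ nearly equal passages with levels $0,\kappa,\dots,(S-2)\kappa,x\kappa$, in this order.
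The second half has level $2\kappa$, except at $n=\lfloor\min\{\bar K,e^L\}/10\rfloor$ sites.
Each site consists of two consecutive blocks and has a block at level $2\kappa$ on each side.
Its levels are $(x\kappa,x\kappa)$ if $Z_j=0$ and $(0,\kappa)$ if $Z_j=1$.
All jumps are at least $\kappa$, and $K=S+2n+\sum_jZ_j\le\bar K$ eventually.
Every such signal therefore belongs to $\Theta_S$.

Take $p=1/2$.
By \eqref{eq:sum} and $e_\alpha\le e_{1/2}$,
\[
\log n+\psi_j(\alpha)
=L\bigl[\beta-r\{e_\alpha(x)+e_\alpha(1-x)\}+o(1)\bigr]
\ge L\{\beta-rB+o(1)\}.
\]
Lemma~\ref{lem:sites} completes the proof of (a).
In both constructions the set of centers does not depend on the bits, so revealing it does not help.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:value}]
We have $E_0=E_1=0$ and $|\partial_\alpha^2E_\alpha(u)|\le u^2$.
Hence $e_\alpha(1)\le\alpha(1-\alpha)/2$.
It follows that $\rsh\ge2$ and that the minimum defining $\rsh$ is attained inside $(0,1)$.
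As a minimum of affine functions, $\rsh$ is concave, hence continuous, in $\beta>0$.
Thus
\[
\frac{\rsh}{\beta}=\min_{0<\alpha<1}\frac{\alpha/\beta+1-\alpha}{e_\alpha(1)}
\]
is continuous and strictly decreasing, and it tends to infinity as $\beta\to0$.
At $\beta=1$ it equals $1/e_{1/2}(1)$, which is smaller than $1/B$ by the preceding proof.
It therefore crosses $1/B$ at a unique $\beta_c\in(0,1)$.

The same facts give $\rsh\ge\beta/e_{1/2}(1)$, with equality at $\beta=1$, which is the middle inequality.
Finally, for $x\in[0,1]$,
\[
\left(1+\frac{x^2s^2}4\right)\left(1+\frac{(1-x)^2s^2}4\right)\ge1+\frac{s^2}8\ge\left(1+\frac{s^2}4\right)^{1/2}.
\]
Taking logarithms, dividing by $2s^2$, and integrating gives $B\ge e_{1/2}(1)/2$ in class $\FV$.
In class $\SG$ this holds with equality.
\end{proof}

\end{document}
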